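# On Selecting Stable Predictors with Blocks of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing error control for block pair averaging, a time series version of stability selection, needs blocks that grow with the length of the series. We ask when blocks of fixed length suffice, and settle the question for purely nondeterministic Gaussian series of full rank. With enough subsamples, every base procedure is improved by a power, from selection probability $p$ to $O(p^\gamma)$ with $\gamma>1$ uniformly in the sample size, if and only if the spectral density is bounded. Mixing is neither necessary nor sufficient, and blocks of one observation with no gaps are allowed. We also determine when a bounded number of subsamples is enough, and find the best exponent as the threshold tends to one.

## 1 Introduction

Stability selection runs a base procedure, such as the lasso, on random halves of the data and keeps the predictors that are chosen often. For independent data, a predictor chosen with probability $p$ on one half survives with probability $O(p^2)$, whatever the base procedure [14]. This squaring is what makes the method useful when there are many candidate predictors.

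For time series, Bijral [1] introduced the block pair average (BPA). It cuts a series of length $T$ into blocks, discards every second block, and draws halves from the rest. Its analysis replaces the blocks by independent copies, at a cost proportional to their number. The block length must then be at least of order $T^{1/(r+1)}$ when the $\beta$-mixing coefficients decay like $t^{-r}$, and of order $\log T$ when they decay geometrically.

In the experiments of [1], however, the block length is a multiple of the seasonal period, which does not grow with $T$. On a long series such blocks need not be close to independent in total variation. For which series does BPA still improve on every base procedure?

### 1.1 Contribution

We answer this question for Gaussian series.

- The improvement holds, at every threshold above $1/2$, exactly when the spectral density is bounded. If it is unbounded, BPA can fail to improve even the lasso with one regressor (Theorem 1).
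- A bounded number of subsamples suffices exactly when the spectrum of the block sequence is also bounded away from zero (Theorem 2). Arguments based on one complementary pair therefore cannot prove Theorem 1.
- In that case the best exponent at high thresholds is the reciprocal of a regression $R^2$, which we compute for AR(1) (Theorem 3).

The proofs have two main steps. Lemma 4 reduces arbitrary base procedures to a quantile of the variance explained in a linear regression. Lemma 8 bounds that quantile, even when the spectral density has zeros.

### 1.2 Related Work

Stability selection is due to Meinshausen and Bühlmann [11]. Shah and Samworth [14] introduced complementary pairs and proved the bound $p^2/(2\phi-1)$ at threshold $\phi$. Their argument, like that of recent variants [13], uses independence of the two halves. The closest result we know for dependent data is that of [1]. It keeps the exponent 2, at the price of mixing assumptions and growing blocks. Theorem 3 shows that this exponent is in general false for fixed blocks.

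The Gaussian Brascamp–Lieb inequality is dual to an entropy inequality of Shearer type; see [4, 3]. Such inequalities give Chernoff bounds, as in [8], and our bound (3) is obtained this way. Its exponent is proportional to the threshold, so it gives no improvement near $1/2$. Lemma 4 removes this loss by running Lehec's proof [9] of Brascamp–Lieb path by path. Eldan and Lee [7] used the same drift pathwise for a different tail bound.

For scalar blocks, Lemma 6 is essentially a combination of the Lyons–Steif domination theorem [10] with the mean inverse formula for determinantal sampling [12]. Dereziński and Yang [6] use a related passage from determinantal to uniform sampling. We give a direct proof that covers vector blocks.

## 2 Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary series in $\mathbb R^d$, containing both responses and predictors. Its spectral density $f$ is normalized by
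$$\operatorname{Cov}(X_t,X_0)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\omega}f(\omega)\,d\omega .$$
Bounds on $f$ are understood almost everywhere. We write $\preceq$ for the semidefinite order, $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and
$$\mathrm{kl}(\phi,p)=\phi\log\frac{\phi}{p}+(1-\phi)\log\frac{1-\phi}{1-p}.$$

We use three published results.

**Szegő's formula [16].** If $\log\det f$ is integrable, then $N^{-1}\log\det\operatorname{Cov}(X_1,\dots,X_N)\to\frac1{2\pi}\int\log\det f$.

**Brascamp–Lieb inequality [9, Corollary 17].** Let $\xi$ be a standard Gaussian vector. Let $P_i$ be orthogonal projections and $c_i\ge0$, with $\sum c_iP_i\preceq\mathrm{Id}$. For measurable $g_i\ge0$,
$$\mathbb E\prod_i g_i(P_i\xi)^{c_i}\le\prod_i\big(\mathbb E g_i(P_i\xi)\big)^{c_i}.\tag{1}$$
The cited statement has $\sum c_iP_i=\mathrm{Id}$. Adding rank one projections with constant functions reduces to that case.

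**Föllmer's drift [9, Theorem 2 and its proof].** Let $(\zeta_t)_{t\le1}$ be a Brownian motion, and let $Q$ have density $F$ with respect to its law. There is an adapted process $u$ such that, under $Q$, we have $\int_0^1|u_t|^2dt<\infty$, the process $\beta_t=\zeta_t-\int_0^tu_s\,ds$ is a Brownian motion, and
$$\log F=\int_0^1u_t\cdot d\beta_t+\frac12\int_0^1|u_t|^2dt .$$

## 3 Stable Selection with Fixed Blocks

Fix a block length $a\ge1$ and a gap $g\ge0$. For $j=1,\dots,n$, with $n\ge2$, put
$$W_j=(X_{(j-1)(a+g)+1},\dots,X_{(j-1)(a+g)+a}).$$
BPA has $g=a$. Ordinary complementary pairs selection has $a=1$ and $g=0$.

Lagged regressions are included. If each row of the regression involves $L+1$ consecutive times, odd blocks of $a'\ge L$ rows correspond to $a=a'+L$ and $g=a'-L$.

Let $\Sigma_n$ be the covariance of $W=(W_1,\dots,W_n)$, and set
$$m=\inf_n\lambda_{\min}(\Sigma_n),\qquad M=\sup_n\lambda_{\max}(\Sigma_n).$$
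Then $m\ge\inf\lambda_{\min}(f)$ and $M\le\sup\lambda_{\max}(f)$, with equality when $g=0$.

### 3.1 Definitions

A *base procedure* maps a set $I\subset\{1,\dots,n\}$ and the data $W_I=(W_j)_{j\in I}$ to a set $\hat S(I)$ of predictors. It may use the dates of its observations and fresh randomness. Its tuning parameters are fixed or computed from its own subsample.

Let $\nu$ be the uniform law on sets of size $\lfloor n/2\rfloor$. For a predictor $k$, put
$$h_I=\mathbb P(k\in\hat S(I)\mid W),\qquad U_k=\sum_I\nu(I)h_I,\qquad p_k=\mathbb EU_k .$$

**Definition 1 (Block pair average).** Draw $B$ independent uniform pairs $(I_b,I_b')$ of disjoint sets of size $\lfloor n/2\rfloor$, independently of the data. Set
$$\Pi_B(k)=\frac1{2B}\sum_{b=1}^B\big(\mathbf 1_{k\in\hat S(I_b)}+\mathbf 1_{k\in\hat S(I'_b)}\big),\qquad \hat S^{\rm av}=\{k:\Pi_B(k)\ge\phi\}.$$

Thus $U_k$ is the limit of $\Pi_B(k)$ as $B\to\infty$.

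**Definition 2 (Selection exponent).** $\gamma(\phi)$ is the supremum of those $\gamma$ for which there is a $C$ with $\mathbb P(U_k\ge\phi)\le Cp_k^\gamma$ for all sufficiently large $n$ and all base procedures.

**Definition 3 (Half-sample $R^2$).** A *Bernoulli($q$) set* contains each index independently with probability $q$. With $G$ a Bernoulli($1/2$) set, define
$$R=\sup_n\ \sup_V\ \mathbb E_G\operatorname{Var}\big(\mathbb E[V\mid W_G]\big),$$
where $V$ ranges over linear functions of $W$ with variance one.

### 3.2 Assumptions

Both assumptions are in force throughout, except in Remark 3.

1. **Assumption 1.** The series is Gaussian.
2. **Assumption 2.** It is purely nondeterministic of full rank: it has a spectral density with $\int\log\det f>-\infty$.

In particular every $\Sigma_n$ is invertible. A stable Gaussian VAR with nonsingular noise satisfies both assumptions and has $0<m\le M<\infty$.

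## 4 Block Pair Averaging with Fixed Blocks - Analysis

**Theorem 1.** *Fix $a\ge1$ and $g\ge0$.*

*(a) Suppose $f$ is bounded and $\phi\in(1/2,1]$. There are $\gamma>1$ and $C<\infty$, depending only on $f,a,g,\phi$, such that for all $n$, all $B$ and all base procedures,*
$$\mathbb P(k\in\hat S^{\rm av})\le Cp_k^{\gamma}+3p_k\,e^{-B(2\phi-1)^2/72}.\tag{2}$$

*(b) Suppose $f$ is unbounded and $p\in(0,1)$. For each $n$ there is a lasso with a single sinusoidal regressor $k$ such that, as $n\to\infty$,*
$$p_k\to p\qquad\text{and}\qquad\mathbb P(k\in\hat S^{\rm av})\to p .$$
*The second limit holds for every $\phi\in(0,1)$, uniformly in $B$.*

**Theorem 2.** *Fix $\phi\in(1/2,1)$. The following are equivalent.*

*(i) There are $B$, $C$ and $\gamma>1$ such that $\mathbb P(k\in\hat S^{\rm av})\le Cp_k^\gamma$ for all $n$ and all base procedures.*

*(ii) $0<m\le M<\infty$.*

**Theorem 3.** *Suppose $0<m\le M<\infty$ and $\phi\in(1/2,1)$. Put $\gamma_0=1+m/M$.*

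*(a) For all $n$ and all base procedures with $p_k\le\phi$,*
$$\mathbb P(U_k\ge\phi)\le\exp\{-\gamma_0\,\mathrm{kl}(\phi,p_k)\},\tag{3}$$
$$\mathbb P(U_k\ge\phi)\le\exp\Big\{-\gamma_0\Big(\sqrt{\log\tfrac1{p_k}}-3\sqrt{\log\tfrac6{2\phi-1}}\Big)_+^2\Big\}.\tag{4}$$

*(b) We have $\max\{\gamma_0,\phi/R\}\le\gamma(\phi)\le1/R$. In particular $\gamma(\phi)\to1/R$ as $\phi\uparrow1$.*

*(c) If $d=a=1$ and $g=0$, then*
$$1+\frac{\inf f}{\sup f}\le\gamma(\phi)\le1+\frac{\operatorname{Var}X_0}{\sup f}.$$
*If moreover the series is AR(1) with coefficient $r\in[0,1)$, then*
$$R=\frac{1+r}{1-r}\sum_{j\ge1}2^{-j-1}\,\frac{1-r^j}{1+r^j}.\tag{5}$$

*Remark 1.* Let $L_\theta=\{k:p_k\le\theta\}$. Summing (2) gives, with $I\sim\nu$,
$$\mathbb E|\hat S^{\rm av}\cap L_\theta|\le\big(C\theta^{\gamma-1}+3e^{-B(2\phi-1)^2/72}\big)\,\mathbb E|\hat S(I)\cap L_\theta| .$$
So $B$ of order $\log(1/\theta)$ is enough. Neither the unimodality assumption of [1] nor its lower bound on $p_k$ is needed. Since the base procedure is arbitrary, the upper bounds also cover series $(\psi(X_t))$ for any measurable $\psi$.

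*Remark 2.* Boundedness of $f$ and $\beta$-mixing are not comparable. By the criterion for Gaussian series in [2, Section 7], the bounded density $1+\mathbf 1_{|\omega|<\pi/2}$ is not $\beta$-mixing. The unbounded density $\exp\sum_{j\ge2}\cos(j\omega)/(j\log j)$ is.

*Remark 3.* Assumption 1 cannot be replaced by geometric mixing. Let $Y_t$ be the length of the current run of heads in fair coin tossing. Take independent uniform signs $s_t$ and independent $u_t$ uniform on $(1/2,1)$. With $F$ the distribution function of $|N(0,1)|$, put $X_t=s_tF^{-1}(1-2^{-Y_t}u_t)$. This is geometrically $\beta$-mixing white noise with normal marginals, and $X_t$ determines $Y_t$.

Select $k$ when some observed $Y_t$ is at least $\ell$. On $T$ observations, $p_k\le T2^{-\ell}$. With probability at least $2^{-\ell-T}$, every subsample selects $k$. Letting $B\to\infty$ and then $\ell\to\infty$ contradicts (2).

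*Remark 4.* The analyses in [14, 1] bound the probability that both halves of one pair select $k$, and yield bounds for every $B$. By Theorem 2 this is impossible when $m=0$. An example is the differenced white noise $X_t=\varepsilon_t-\varepsilon_{t-a-g}$, to which Theorem 1(a) nevertheless applies.

## 5 Theory in Practice

For an AR(1) series subsampled with no blocking ($a=1$, $g=0$), Theorem 3 gives the following exponents.

| $r$ | Lower bound, all $\phi>1/2$ | Exact limit as $\phi\uparrow1$ |
|---|---|---|
| 0 | 2 | 2 |
| 0.2 | 1.44 | 1.64 |
| 0.5 | 1.11 | 1.26 |
| 0.8 | 1.01 | 1.04 |

Short gaps recover most of the loss. The class of base procedures is unchanged by an invertible linear map of each block, and the proof of Theorem 3(a) uses only the eigenvalue bounds. So $m$ and $M$ may be computed after whitening each block.

For AR(1), the Markov property shows that the cross-covariance of whitened blocks $i\ne j$ has norm $r^{g+1+(|i-j|-1)(a+g)}$. All eigenvalues therefore lie in $[1-s,1+s]$, where $s=2r^{g+1}/(1-r^{a+g})$. If $s<1$, we may take $\gamma_0=2/(1+s)$.

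For example, $r=0.5$ and $a=g=5$ give $\gamma_0>1.939$. Take $p_k=10^{-3}$, $\phi=0.9$ and $B=250$. Then (3) at threshold $0.8$ and (8) below with $\eta=0.1$ give $\mathbb P(k\in\hat S^{\rm av})<10^{-4}$, however long the series is.

## 6 Conclusion

For Gaussian series, a bounded spectral density is the exact condition under which fixed blocks give a power improvement on every base procedure. Zeros in the spectrum of the blocks affect whether the number of subsamples can stay bounded, but they do not destroy the improvement. We have not determined $\gamma(\phi)$ exactly at intermediate thresholds, nor a criterion for non-Gaussian linear processes.

## 7 Appendix

Write $\Sigma=\Sigma_n$ and $W=\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. Let $A_I$ be the inverse of $\operatorname{Cov}(W_I)$, padded with zeros to the size of $\Sigma$. Then
$$P_I=\Sigma^{1/2}A_I\Sigma^{1/2}$$
is an orthogonal projection, increasing in $I$, and $W_I$ is a function of $P_I\xi$.

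A *density matrix* is a matrix $\rho\succeq0$ of trace one. Put $e_\rho(I)=\operatorname{tr}(\rho P_I)$. This is the fraction of the total variance of $\rho^{1/2}\xi$ explained by $W_I$. We drop the index $k$ from $U_k$, $p_k$ and $\Pi_B(k)$, and write $p_I=\mathbb Eh_I$.

### 7.1 Reduction to Linear Regression

**Lemma 4.** *Let $\kappa\in(0,1]$ and $0\le\tau<\phi\le1$. Suppose $\nu\{I:e_\rho(I)>\kappa\}\le\tau$ for every density matrix $\rho$. Then, with $\ell=\log\frac3{\phi-\tau}$,*
$$\mathbb P(U\ge\phi)\le\exp\Big\{-\frac1\kappa\Big(\sqrt{\log(1/p)}-3\sqrt\ell\Big)_+^2\Big\}.$$
*In particular, for $\gamma<1/\kappa$ this is at most $Cp^\gamma$, with $C$ depending only on $\gamma,\kappa,\ell$.*

*Proof.* Regard $h_I$ and $U$ as functions of $\xi$, so that $h_I(x)=h_I(P_Ix)$. We may assume $\mathbb P(U\ge\phi)=e^{-L}>0$. Let $Q$ be the law of a Brownian motion $\zeta$ conditioned on $U(\zeta_1)\ge\phi$. Take Föllmer's $u$ and $\beta$, and put $\mathcal E=\frac12\int_0^1|u|^2dt$. Under $Q$ we have $L=\int u\cdot d\beta+\mathcal E$.

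*Total energy.* For $s\in(0,1)$, the exponential supermartingale gives $\mathbb E_Q\exp(-s\int u\cdot d\beta-s^2\mathcal E)\le1$. So with $Q$-probability at least $1-e^{-\ell}$, we have $-s(L-\mathcal E)-s^2\mathcal E\le\ell$. For $s=\sqrt\ell/(\sqrt{L+\ell}+\sqrt\ell)$, this reads
$$\mathcal E\le K:=(\sqrt{L+\ell}+\sqrt\ell)^2 .$$

*Energy in a subsample.* Put $\mathcal E_I=\frac12\int|P_Iu|^2dt$. When $\mathcal E>0$, we have $\mathcal E_I=\mathcal E\,e_\rho(I)$ for the density matrix $\rho=(2\mathcal E)^{-1}\int uu^\top dt$. Hence $\nu\{I:\mathcal E_I>\kappa K\}\le\tau$ on every path with $\mathcal E\le K$. It follows that
$$\phi\le\mathbb E_QU(\zeta_1)\le e^{-\ell}+\tau+\sum_I\nu(I)\,\mathbb E_Q\big[h_I(\zeta_1);\ \mathcal E_I\le\kappa K\big].\tag{6}$$

*Change of measure.* Fix $I$. Let $v_t=P_Iu_t$ until $\frac12\int_0^t|P_Iu|^2$ first exceeds $\kappa K$, and let $v_t=0$ afterwards. Put
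$$\tilde\zeta=\beta_1+\int_0^1v\,dt,\qquad J=\int_0^1v\cdot d\beta+\frac12\int_0^1|v|^2dt .$$
On $\{\mathcal E_I\le\kappa K\}$ we have $P_I\tilde\zeta=P_I\zeta_1$, so $h_I(\tilde\zeta)=h_I(\zeta_1)$.

Since $\int|v|^2\le2\kappa K$, Girsanov's theorem gives $\mathbb E_Q[e^{-J}h_I(\tilde\zeta)]=p_I$. The same bound gives $Q(J>\kappa K+2\sqrt{\kappa K\ell})\le e^{-\ell}$. The $I$-th expectation in (6) is therefore at most
$$e^{-\ell}+p_I\exp\big(\kappa K+2\sqrt{\kappa K\ell}\big).$$
As $\phi-\tau=3e^{-\ell}$, inequality (6) yields $\log(1/p)\le(\sqrt{\kappa K}+\sqrt\ell)^2$. Thus $\sqrt{\log(1/p)}\le\sqrt{\kappa L}+3\sqrt\ell$, which is the first claim.

The second claim holds because $\kappa^{-1}(x-3\sqrt\ell)_+^2-\gamma x^2$ is bounded below on $x\ge0$. ∎

### 7.2 Variance Explained by a Subsample

**Lemma 5.** *Suppose $m'\,\mathrm{Id}\preceq\Sigma\preceq M'\,\mathrm{Id}$ with $m'>0$, and put $\kappa=M'/(M'+m')$. For disjoint $I$ and $I'$, we have $P_I+P_{I'}\preceq2\kappa\,\mathrm{Id}$. Consequently $\|\mathbb E_\nu P_I\|\le\kappa$, and $\nu\{e_\rho>\kappa\}\le1/2$ for all $\rho$.*

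*Proof.* This is a form of Wielandt's inequality. Let $J$ be diagonal, with entries $1$ on the blocks in $I$ and $-1$ elsewhere. Then
$$\Delta=\tfrac12(\Sigma+J\Sigma J)\succeq\tfrac12(1+m'/M')\Sigma .$$
Hence $A_I+A_{I^c}=\Delta^{-1}\preceq2\kappa\Sigma^{-1}$, and $P_{I'}\preceq P_{I^c}$ gives the first claim. The others follow because both members of a uniform disjoint pair have law $\nu$. ∎

When $m=0$, Lemma 5 degenerates as $n$ grows. The next lemma shows that the inverses $A_G$ remain bounded on average. Put
$$\Psi(\lambda)=\frac1{2\pi}\int\log\det(\mathrm{Id}+\lambda f^{-1})\,d\omega .$$
By Assumption 2 and dominated convergence, $\Psi(\lambda)\to0$ as $\lambda\downarrow0$.

**Lemma 6.** *Let $G$ be a Bernoulli($q$) set with $0<q<1$. If $\lambda>0$ satisfies $a\Psi(\lambda)\le\log(1/q)$, then $\mathbb EA_G\preceq(\Sigma+\lambda\,\mathrm{Id})^{-1}$.*

*Proof.* Obtain $\tilde X$ from $X$ by adding independent $N(0,\lambda\,\mathrm{Id})$ noise at each time. Let $\tilde W_j$ be its blocks.

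*A lower bound on conditional covariances.* Cut time into consecutive segments of length $a$. Let $\Gamma^{(K)}$ be the covariance of one segment of $X$, given $X$ on the $K$ preceding segments and $\tilde X$ on the $K$ following ones. Among $N$ segments, let $\Gamma_{j,N}$ be the covariance of segment $j$ of $X$, given $X$ on segments $1,\dots,j-1$ and $\tilde X$ on segments $j+1,\dots,N$.

Replace $\tilde X$ by $X$ one segment at a time. Schur's determinant formula and Szegő's formula give
$$\sum_{j=1}^N\log\det(\mathrm{Id}+\lambda\Gamma_{j,N}^{-1})=\log\frac{\det\operatorname{Cov}(\tilde X_1,\dots,\tilde X_{Na})}{\det\operatorname{Cov}(X_1,\dots,X_{Na})}=Na\Psi(\lambda)+o(N).$$
Each term is nonnegative, and $\Gamma_{j,N}\preceq\Gamma^{(K)}$ for $K<j\le N-K$. Letting $N\to\infty$ gives $\det(\mathrm{Id}+\lambda(\Gamma^{(K)})^{-1})\le1/q$.

All eigenvalues of this last matrix are at least one, so each is at most $1/q$. Thus for every $K$,
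$$\Gamma^{(K)}\succeq\frac{\lambda q}{1-q}\,\mathrm{Id}.\tag{7}$$

*Replacing noise by deletion.* Fix a vector $x$ and let $V=x^\top\Sigma^{-1}W$. Define
$$v_j=\operatorname{Var}(V\mid W_{G\cap[1,j]},\tilde W_{j+1},\dots,\tilde W_n).$$
Then $v_0=\operatorname{Var}V-x^\top(\Sigma+\lambda\,\mathrm{Id})^{-1}x$ and $v_n=\operatorname{Var}V-x^\top A_Gx$.

Fix $G\cap[1,j-1]$, and condition on $W_{G\cap[1,j-1]}$ and $\tilde W_{j+1},\dots,\tilde W_n$. Let $v$ be the conditional variance of $V$, $\Gamma$ the conditional covariance of $W_j$, and $c$ the conditional covariance of $W_j$ with $V$. Averaging over whether $j\in G$,
$$v_{j-1}=v-c^\top(\Gamma+\lambda\,\mathrm{Id})^{-1}c,\qquad\mathbb Ev_j=v-q\,c^\top\Gamma^{-1}c .$$
By stationarity, $\Gamma\succeq\Gamma^{(K)}$ for large $K$. So (7) gives $(\Gamma+\lambda\,\mathrm{Id})^{-1}\succeq q\Gamma^{-1}$, that is, $\mathbb Ev_j\ge v_{j-1}$. Hence $\mathbb Ev_n\ge v_0$. ∎

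**Lemma 7.** *Let $Z=\sum_jw_j\epsilon_j$ be a finite sum, with real $w_j$ and independent Bernoulli($\delta$) variables $\epsilon_j$, where $\delta\le1/2$. If $\mathbb EZ\ge8c>0$, then $\mathbb P(|Z|<c)\le1-\delta$.*

*Proof.* If some $|w_j|\ge2c$, condition on the other variables. At most one value of $\epsilon_j$ gives $|Z|<c$, and the claim follows.

Otherwise let $s^2=\operatorname{Var}Z$. If $s\le7c$, Cantelli's inequality gives $\mathbb P(Z<c)\le s^2/(s^2+49c^2)\le1/2$.

If $s>7c$, note that the third absolute central moments of the summands add to at most $2cs^2$. The Berry–Esseen theorem, with constant $0.6$ [15], bounds the Kolmogorov distance to the matching normal law by $1.2c/s$. Hence $\mathbb P(|Z|<c)\le(0.8+2.4)c/s<1/2$. ∎

**Lemma 8.** *If $M<\infty$ and $0<\eta\le1/8$, there is $\kappa<1$ such that $\nu\{e_\rho>\kappa\}\le\frac12+4\eta$ for all $n\ge2$ and all density matrices $\rho$.*

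*Proof.* Put
$$\delta=\tfrac12-2\eta\ge\tfrac14,\qquad q=\frac{1/2+\eta}{1-\delta}<1 .$$
Choose $\lambda$ as in Lemma 6, and let $\varepsilon=\min\{1/2,\ \eta\lambda/(1024M)\}$.

Draw a Bernoulli($q$) set $G$. Put each of its elements in a set $D$ independently with probability $\delta$. Then $I=G\setminus D$ is a Bernoulli($\frac12+\eta$) set.

*A direction that $I$ does not see.* Let $b=\Sigma^{1/2}\rho^{1/2}$, so that $\|b\|_F^2\le M$. Write $b_j$ for its $j$-th block of rows, and $b_D$ for $b$ with the blocks outside $D$ set to zero. Let $H=\Sigma^{1/2}A_Gb_D$.

The rows of $\Sigma A_Gb_D$ indexed by $G$ agree with those of $b_D$, so those indexed by $I$ vanish. Therefore $P_IH=0$. Put
$$Z=\operatorname{tr}(H^\top\rho^{1/2})=\sum_{j\in D}\operatorname{tr}\big(b_j^\top(A_Gb)_j\big),\qquad N=\|H\|_F^2=\operatorname{tr}(b_D^\top A_Gb_D).$$
Since $Z=\operatorname{tr}(H^\top(\mathrm{Id}-P_I)\rho^{1/2})$, the Cauchy–Schwarz inequality gives
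$$Z^2\le N\,(1-e_\rho(I)).$$

*Bounds on $Z$ and $N$.* Given $G$, the variable $Z$ is a sum as in Lemma 7, with mean $\delta e_\rho(G)$. Hence
$$\mathbb P\big(e_\rho(G)\ge\tfrac12,\ |Z|<\delta/16\big)\le1-\delta .$$
Also
$$\mathbb E[N\mid G]=\delta^2\operatorname{tr}(b^\top A_Gb)+\delta(1-\delta)\sum_j\operatorname{tr}\big(b_j^\top(A_G)_{jj}b_j\big).$$
Lemma 6 gives $\mathbb EA_G\preceq\lambda^{-1}\mathrm{Id}$, so $\mathbb EN\le\delta M/\lambda$.

If $e_\rho(I)>1-\varepsilon$, then $e_\rho(G)\ge1/2$, and either $|Z|<\delta/16$ or $N\ge\delta^2/(256\varepsilon)$. By Markov's inequality,
$$\mathbb P(e_\rho(I)>1-\varepsilon)\le1-\delta+\frac{256\,\varepsilon M}{\delta\lambda}\le\frac12+3\eta .$$

*Exact halves.* By Hoeffding's inequality, $|I|\ge n/2$ outside an event of probability $e^{-2n\eta^2}$. In that case a uniform subset of $I$ of size $\lfloor n/2\rfloor$ has law $\nu$. Since $e_\rho$ is increasing, $\kappa=1-\varepsilon$ works for $n\ge n_0=\lceil\log(1/\eta)/(2\eta^2)\rceil$.

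For $n<n_0$, apply Lemma 5 with $m'=\lambda_{\min}(\Sigma_{n_0})$ and $M'=M$. Take the larger of the two values of $\kappa$. ∎

### 7.3 Proof of Theorem 1

*(a)* We first show that for $0<\eta<\phi$,
$$\mathbb P(\Pi_B\ge\phi)\le\mathbb P(U\ge\phi-\eta)+\frac p\phi\,e^{4\eta-2B\eta^2}.\tag{8}$$
Given $W$, the variable $\Pi_B$ is the average of i.i.d. variables $Y_1,\dots,Y_B\in[0,1]$ with mean $U$. On $\{U<\phi-\eta\}$, symmetry and Hoeffding's inequality give
$$\begin{aligned}\phi\,\mathbb P(\Pi_B\ge\phi\mid W)&\le\mathbb E[Y_1\mathbf 1_{\Pi_B\ge\phi}\mid W]\\&\le U\,\mathbb P(Y_2+\dots+Y_B\ge B\phi-1\mid W)\\&\le Ue^{-2(B\eta-1)_+^2/B}\le Ue^{4\eta-2B\eta^2}.\end{aligned}$$
Taking expectations proves (8).

Now let $\eta=(2\phi-1)/12$, so that $e^{4\eta}/\phi\le3$. Take $\kappa<1$ from Lemma 8. Apply Lemma 4 with $\tau=\frac12+4\eta$ at the threshold $\phi-\eta=\frac12+5\eta$. This gives (2) for any $\gamma\in(1,1/\kappa)$.

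*(b)* Some diagonal entry $f_{ii}$ is unbounded. Let $y_j$ be coordinate $i$ of the first observation in block $j$. With $s=a+g$, the series $(y_j)$ has spectral density $s^{-1}\sum_{l=0}^{s-1}f_{ii}((\omega+2\pi l)/s)$, which is unbounded.

The Fejér means $n^{-1}\mathbb E|\sum_{j\le n}e^{ij\omega}y_j|^2$ converge to this density almost everywhere, so their maxima over $\omega$ tend to infinity. We can therefore choose $c_j=\cos(j\omega_n)$ or $c_j=\sin(j\omega_n)$ so that $Z=\sum_{j\le n}c_jy_j$ has variance $\sigma_n^2$ with $\sigma_n^2/n\to\infty$.

Let $Z_I=\sum_{j\in I}c_jy_j$ and $q_n=\lfloor n/2\rfloor/n$. The variance formula for sampling without replacement gives
$$\mathbb E_\nu(Z_I-q_nZ)^2\le\tfrac12\sum_jy_j^2 .$$
Hence $Z_I/(q_n\sigma_n)-Z/\sigma_n\to0$ in $L^2$.

Choose $z$ with $2\bar\Phi(z)=p$. The lasso that minimizes
$$\tfrac12\sum_{j\in I}(y_j-\beta c_j)^2+zq_n\sigma_n|\beta|$$
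selects its regressor exactly when $|Z_I|>zq_n\sigma_n$. Let $\chi=\mathbf 1_{|Z|>z\sigma_n}$, which has mean $p$. Since $Z/\sigma_n$ is standard normal,
$$\mathbb E|\Pi_B-\chi|\le\mathbb E\,\mathbb E_\nu|h_I-\chi|\to0 .$$
Both limits follow, the second uniformly in $B$. ∎

### 7.4 Proof of Theorem 2

Assume (ii). Let $\gamma_0=1+m/M\le2$, and choose $\varepsilon>0$ with $(1-\varepsilon)\gamma_0>1$. By Lemma 5, inequality (1) applies to a disjoint pair with both weights $\gamma_0/2$. Since $h_I\le h_I^{\gamma_0/2}$,
$$\mathbb E\,h_Ih_{I'}\le(p_Ip_{I'})^{\gamma_0/2}.$$

Call a pair *exceptional* if $\max(p_I,p_{I'})>p^{1-\varepsilon}$. By Markov's inequality this has probability at most $2p^\varepsilon$.

If $\Pi_B\ge\phi$, then at least $(2\phi-1)B$ pairs select $k$ on both halves. Either one of them is not exceptional, or all of them are. Hence
$$\mathbb P(\Pi_B\ge\phi)\le Bp^{(1-\varepsilon)\gamma_0}+4^Bp^{\varepsilon(2\phi-1)B}.$$
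A large fixed $B$ gives (i).

Conversely, if $M=\infty$ then $f$ is unbounded, and Theorem 1(b) with small $p$ contradicts (i).

Suppose $m=0$, and let $\varepsilon>0$. There are an even $n$ and a unit vector $c$ with $\operatorname{Var}(c^\top W)\le\varepsilon$. Put $Z_I=\sum_{j\in I}c_j^\top W_j$. Under $\nu$, the signs $2\cdot\mathbf 1_{j\in I}-1$ have pairwise correlation $-1/(n-1)$. Therefore
$$\mathbb E_\nu\operatorname{Var}(Z_I-Z_{I^c})\ge\lambda_{\min}(\Sigma_1)-\varepsilon .$$
Fix an $I$ for which the variance is at least this large. Since $\operatorname{Var}(Z_I+Z_{I^c})\le\varepsilon$, the correlation $r_\varepsilon$ of $Z_I$ and $-Z_{I^c}$ tends to one as $\varepsilon\to0$.

On $I$, select $k$ when the standardized $Z_I$ exceeds $z$. On $I^c$ do the same with $-Z_{I^c}$, and on other sets with any nonzero linear statistic. Then $p=\bar\Phi(z)$.

With a positive probability that does not depend on $z$, all $B$ pairs equal $(I,I^c)$. The bivariate normal tail then gives, as $z\to\infty$,
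$$\mathbb P(\Pi_B=1)\ge p^{2/(1+r_\varepsilon)+o(1)} .$$
So (i) would force $\gamma\le2/(1+r_\varepsilon)$ for all small $\varepsilon$, which is impossible. ∎

### 7.5 Proof of Theorem 3

*(a)* Bound (4) is Lemma 4 with $\kappa=1/\gamma_0$ and $\tau=1/2$, as Lemma 5 permits.

For (3), let $R_n=\|\mathbb E_\nu P_I\|\le1/\gamma_0$. Apply (1) with weights $\nu(I)/R_n$, and then concavity of the logarithm. For $t\ge0$,
$$\mathbb Ee^{tU/R_n}\le\prod_I(1-p_I+p_Ie^t)^{\nu(I)/R_n}\le(1-p+pe^t)^{1/R_n}.$$
Optimizing Markov's inequality over $t$ gives
$$\mathbb P(U\ge\phi)\le e^{-\mathrm{kl}(\phi,p)/R_n},\tag{9}$$
which implies (3).

*(b), lower bounds.* Bound (4) gives $\gamma(\phi)\ge\gamma_0$. Since $\mathrm{kl}(\phi,p)\ge\phi\log(1/p)-\log2$, inequality (9) gives $\gamma(\phi)\ge\phi/R$ once we show $\limsup R_n\le R$.

Let $V$ be linear with variance one. Write $\mathbb E[V\mid W_G]=\sum_{j\in G}\beta_j^\top W_j$, and let $e_V(G)$ be its variance. Then $\sum|\beta_j|^2\le1/m$, and
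$$e_V(G)-e_V(G\setminus\{j\})\le\operatorname{Var}(\beta_j^\top W_j)\le M|\beta_j|^2 .$$
For a Bernoulli($q$) set it follows that
$$\frac d{dq}\mathbb Ee_V(G)=\frac1q\,\mathbb E\sum_{j\in G}\big(e_V(G)-e_V(G\setminus\{j\})\big)\le\frac M{mq}.$$
The coupling at the end of Lemma 8 now gives $R_n\le R+2\eta M/m+e^{-2n\eta^2}$ for all small $\eta>0$. Hence $\limsup R_n\le R$.

*(b), upper bound.* Fix $0<\kappa<R$. We first find, for all large $n$, a linear $V$ of variance one with
$$\nu\{e_V>\kappa\}>\phi .\tag{10}$$
Choose a finite window of blocks and a linear $V_0$ on it, of variance one, with $\mathbb Ee_{V_0}(G)>\kappa$ for a Bernoulli($1/2$) set $G$. By the law of large numbers there is a $K$ such that, for independent copies $G_i$ of $G$,
$$\mathbb P\Big(K^{-1}\sum_{i\le K}e_{V_0}(G_i)>\kappa\Big)>\phi .$$

Let $V$ be the standardized sum of $K$ translates of $V_0$. By the Riemann–Lebesgue lemma, the covariances between the translated windows vanish as their spacing grows. So for each of the finitely many patterns $(G_1,\dots,G_K)$, the variance of $V$ explained by the corresponding blocks tends to $K^{-1}\sum e_{V_0}(G_i)$.

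Fix a large spacing. As $n\to\infty$, the restriction of $I\sim\nu$ to these windows converges in law to a Bernoulli($1/2$) set. Since $e_V$ is increasing, (10) follows.

Now fix such an $n$. Select $k$ when $e_V(I)>\kappa$ and $\mathbb E[V\mid W_I]/\sqrt{e_V(I)}>z$, where $z>0$. Then $p\le\bar\Phi(z)$. Given $V=v$, the last statistic is normal with mean $v\sqrt{e_V(I)}$ and variance at most one.

Choose $c>0$ so that $\varepsilon=\Phi(c)\,\nu\{e_V>\kappa\}-\phi$ is positive. For $v\ge(z+c)/\sqrt\kappa$ we have $\mathbb E[U\mid V=v]\ge\phi+\varepsilon$. As $U\le1$, this gives $\mathbb P(U\ge\phi\mid V=v)\ge\varepsilon$. Thus
$$\mathbb P(U\ge\phi)\ge\varepsilon\,\bar\Phi\big((z+c)/\sqrt\kappa\big).$$
Letting $z\to\infty$ shows $\gamma(\phi)\le1/\kappa$. Finally let $\kappa\uparrow R$.

*(c)* Here $m=\inf f$ and $M=\sup f$, so the lower bound follows from (b).

For the upper bound, put $\sigma^2=\operatorname{Var}X_0$. Let $c$ be a unit eigenvector for the largest eigenvalue $M_n$ of $\Sigma_n$. Put $V=c^\top W/\sqrt{M_n}$ and $Z_G=\sum_{j\in G}c_jX_j$. For every real $t$,
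$$e_V(G)\ge2t\operatorname{Cov}(V,Z_G)-t^2\operatorname{Var}Z_G .$$
For a Bernoulli($1/2$) set, the right side has mean $t\sqrt{M_n}-t^2(M_n+\sigma^2)/4$. Optimizing over $t$ and letting $n\to\infty$ gives $R\ge M/(M+\sigma^2)$. The upper bound now follows from (b).

It remains to prove (5). Work in the closed linear span of the AR(1) series, whose standardized innovations $(\varepsilon_t)$ form an orthonormal basis. For a Bernoulli($1/2$) set $G\subset\mathbb Z$, let $P_G$ project onto the closed span of $\{X_t:t\in G\}$. The projections $P_{G\cap[-n,n]}$ increase strongly to $P_G$, so $R=\|\mathbb EP_G\|$.

If $t-j$ and $t$ are consecutive points of $G$, then $X_t-r^jX_{t-j}$ is proportional to the unit vector
$$u_{t,j}=\Big(\sum_{i=0}^{j-1}r^{2i}\Big)^{-1/2}\sum_{i=0}^{j-1}r^i\varepsilon_{t-i}.$$
These vectors have disjoint supports. They span the range of $P_G$, by telescoping and because $r^jX_{t-j}\to0$. A given pair $(t-j,t)$ is consecutive with probability $2^{-j-1}$. Therefore
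$$\mathbb EP_G=\sum_{j\ge1}2^{-j-1}\sum_{t\in\mathbb Z}u_{t,j}\otimes u_{t,j}.$$
This is a convolution on $\ell^2(\mathbb Z)$ with a nonnegative kernel. Its norm is the sum of that kernel,
$$\sum_{j\ge1}2^{-j-1}\frac{\big(\sum_{i<j}r^i\big)^2}{\sum_{i<j}r^{2i}}=\frac{1+r}{1-r}\sum_{j\ge1}2^{-j-1}\frac{1-r^j}{1+r^j}.\qquad∎$$
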